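# THE INFORMATION HORIZON OF USER HISTORIES: HOW LONG A BOT THAT PASSES ON SHORT TEXTS STAYS UNDETECTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

User-level detection of LLM-driven bots rests on the premise that a long history reveals what short texts do not. We determine how long that history must be. An account is a distribution over posts, and the bot population is assumed to match the human population on $L$ posts per account. We prove that every detector reading $T$ posts then has advantage $O(T(1+I_T)/L^2)$, where $I_T$ is the mutual information between a human account and $T$ of its posts. The bound contains no vocabulary size or embedding dimension, and the bots may use any distributions. Human accounts must satisfy a regularity condition, which covers bounded likelihood ratios and von Mises–Fisher families. For finite regular populations, the bound is stable under approximate matching. A matching construction shows that the threshold $L^2\asymp TI_T$ is optimal up to constants. When information grows at most like $t^\beta$, the earliest possible detection time has order $L^{2/(1+\beta)}$.

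## 1 INTRODUCTION

As language models improve, a single post says less about who wrote it, and bot detection has turned to whole accounts. CDetect (Anonymous, 2027) is a recent example. It fits a von Mises–Fisher (vMF) mixture to the contextual directions of the words in a history and outperforms passage-level detectors on three benchmarks. Its analysis bounds the estimation error of one score, which leaves the premise of the approach open. If a generator becomes indistinguishable from people on short texts, can longer histories still expose it, and how long must they be?

One line of theory treats human and machine text as two fixed distributions (Sadasivan et al., 2023; Chakraborty et al., 2023). With independent samples, any difference is then present in a single sample, and further samples only amplify it. This model has no place for a signal that exists only at the account level.

A second line compares exchangeable sequences whose short marginals agree. For bits, agreement on $L$ terms forces approximate agreement on nearly $L^2$ terms (Bogdanov et al., 2019). That argument uses polynomials in one variable. It does not apply when a symbol is a whole post or an embedding.

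We show that information can replace the alphabet. *A bot population that is perfect on $L$ posts stays undetectable until the history length, multiplied by the information that a human history carries about its author, reaches order $L^2$.* Our contributions are the following.

- We prove this on an arbitrary standard Borel space, against every detector and every bot population (Theorem 1). Only the human population enters the bound.
- We prove a dimension-free version for approximate matching of finite populations (Theorem 2). A weaker version needs no regularity (Proposition 2).
- We construct populations that attain the threshold (Theorem 3). They are identical on short samples and are separated with advantage $0.99$ by repeated word usage in a long history.

## 2 Related Work

**Indistinguishability of exchangeable sequences.** The closest earlier result is due to Bogdanov et al. (2019). Two symmetric laws on sufficiently long bit strings that agree on $L$ bits are within $O(T^{3/2})e^{-L^2/(1156T)}$ on $T$ bits. Williamson (2021) gives sharp bounds for $T=L+1$. On finite alphabets, *Overlap Matching* (2026) uses matched moments to bound longer sequence probabilities from below. Our bound decays only polynomially, so it does not replace these results on small alphabets. To our knowledge it is the first governed by mutual information.

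**Identifiability and recovery of mixtures.** Vandermeulen and Scott (2019) show that $2K-1$ observations per group identify a mixture of $K$ distributions, and that fewer may not. Newman (2026) studies exact rigidity of exchangeable laws. We ask only for the law of $T$ observations, and Theorem 2 reduces the dependence on $K$ to $\sqrt{\log K}$. Lovett and Zhang (2015) and De et al. (2016) recover sparse mixtures under bit-flip noise by filtering out distant components and inverting locally. We borrow that outline. The analytic continuation in Proposition 2 is in the style of Polyanskiy et al. (2017) and Teh and Polyanskiy (2023).

**Polynomial and information-theoretic tools.** Orthogonal expansion is the standard way to exploit matched moments (Wu and Yang, 2020). The square-root degree of our windows is the saving familiar from small-error approximation of AND (Buhrman et al., 1999). Lemma 4 combines random covering with the chain-rule argument of Yang and Barron (1999). Theorem 3 combines a variant of the dual polynomial for OR (Špalek, 2008) with secret sharing by linear codes (see Bogdanov et al., 2016).

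## 3 Method

### 3.1 Problem Setup

Let $\mathcal X$ be a standard Borel space. We call its elements posts, although they may also be words or word–embedding pairs. An *account* is a probability measure $p$ on $\mathcal X$, and its posts are independent draws from $p$. A *population* is a probability measure on accounts. Write $\Pi$ for the humans and $\Pi'$ for the bots, and set

$$M_n=\int p^{\otimes n}\,d\Pi(p),\qquad M_n'=\int p^{\otimes n}\,d\Pi'(p),\qquad \delta_n=\tfrac12\|M_n-M_n'\|.$$

Here $\|\cdot\|$ is the total variation norm, equal to $1$ on probability measures. The number $\delta_n$ is the best *advantage*, true-positive rate minus false-positive rate, of any detector reading $n$ posts. Every such detector has AUROC at most $\frac12+\delta_n$. We seek to bound $\delta_T$ when $\delta_L$ is small and $L\le T$.

### 3.2 Account Information and Distances

The *account information* of the human population is

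$$I_T=I(p;X_1,\dots,X_T)=\int \mathrm{KL}(p^{\otimes T}\,\|\,M_T)\,d\Pi(p).$$

It is at most $\log K$ for $K$ accounts. It typically grows logarithmically in parametric models and as a power of $T$ in nonparametric ones (Bialek et al., 2001). We also use the Bhattacharyya and Hellinger distances,

$$b(p,q)=-\log\int\sqrt{dp\,dq},\qquad H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2=2(1-e^{-b(p,q)}).$$

### 3.3 Polynomial Windows

If $\delta_L=0$, every polynomial of degree $L$ in $p$ has the same mean in both populations. The law $p^{\otimes T}$ has degree $T$, which is too large. Near a reference account $r$, however, its expansion in $p-r$ can be truncated at degree $J$ with error $2^{-J}$.

The truncation is useless far from $r$. We therefore multiply it by a *window*, a polynomial in $\chi^2(p\|r)$ that is close to one near $r$ and decays faster than the truncation grows. The product has degree $O(\sqrt{TJ})$, so we can afford $J\asymp L^2/T$.

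About $e^{O(I_T)}$ windows capture most human accounts, so their errors sum to little once $J\gg I_T$. The bots need no covering argument, because discarding bot mass outside a window can only lower the probability of a history.

## 4 Theoretical Analysis

Let $\mathcal P$ be a measurable class of accounts with $\Pi(\mathcal P)=1$, and fix $B\ge1$.

**Assumption 1 (Comparable divergences).** *The members of $\mathcal P$ are mutually absolutely continuous, and*

$$\int (dp/dq)^3\,dq\le e^{B\,b(p,q)}\qquad\text{for all }p,q\in\mathcal P.$$

**Assumption 2 (Coarse cover).** *There is $\mathcal N\subseteq\mathcal P$ with $|\mathcal N|\le e^L$ such that every $p\in\mathcal P$ has some $q\in\mathcal N$ with $b(p,q)\le B$.*

Both assumptions hold, with $|\mathcal N|=1$, when likelihood ratios between human accounts are bounded. Assumption 1 also holds with $B=24$ for Gaussian location families and for vMF laws of any common concentration, in every dimension. Taking independent products does not change $B$. Appendix A verifies these statements.

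**Proposition 1 (Matched windows).** *There is $A\ge1$, depending only on $B$, with the following property. Let $s\le L\le T$ and $sL/T\ge A$. Suppose that Assumption 1 holds, together with one of these conditions:*

- *(E) $s=L$, Assumption 2 holds, and $\delta_L=0$;*
- *(R) $\Pi'(\mathcal P)=1$, $|\mathcal P|\le e^s$, and $\delta_L\le e^{-As}$.*

*Then there is an integer $J$ with $sL/(AT)\le J\le sL/T$ such that every $r\in\mathcal P$ has a measurable function $W_r$ from accounts to $[0,1]$ satisfying*

$$\Big\|\int W_r(p)\,p^{\otimes T}\,d(\Pi-\Pi')(p)\Big\|\le 7\cdot2^{-J},\tag{1}$$

$$1-W_r(p)\le e^{-s}+A\,\frac{T H^2(p,r)}{J}\qquad(p\in\mathcal P).\tag{2}$$

Thus the two populations produce almost the same long histories near each human account. Combining these neighborhoods gives the main result.

**Theorem 1 (Information horizon).** *Suppose that the human population satisfies Assumptions 1–2. For every bot population with $\delta_L=0$ and every $T\ge L$,*

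$$\delta_T\le C_B\,\frac{T\,(1+I_T)}{L^2},$$

*where $C_B$ depends only on $B$. If $dp/dq\le\Lambda$ for all $p,q\in\mathcal P$, the constant can be taken to be $C\Lambda^2$ with $C$ absolute.*

Theorem 1 bounds every detector, including one that knows both populations and has unlimited computation. The next result allows imperfect matching.

**Theorem 2 (Approximate matching).** *Suppose that both populations are supported on a class of $K$ accounts satisfying Assumption 1. For every $T\ge L$,*

$$\delta_T\le\frac{C_B}{\min\{L,\log(1/\delta_L)\}}\left(\frac{T(1+I_T)}{L}+\log K\right).$$

Since $I_T\le\log K$, a detector with advantage $1/2$ at length $T$ forces

$$\delta_L\ge (eK)^{-C_B'T/L}\qquad\text{whenever } C_B'\sqrt{T\log (eK)}\le L\le T.$$

No separation between accounts is required. Without Assumption 1, a statement of the same kind holds with a larger power of $T/L$.

**Proposition 2 (No regularity).** *There are absolute constants $c,\gamma>0$ such that any two populations supported on $K$ accounts in total satisfy, for $T\ge L$,*

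$$\delta_T\le 2K\,\big(\delta_L+e^{-L/6}\big)^{c(L/T)^\gamma}.$$

## 5 Sharpness and Word Usage

### 5.1 Matching Construction

**Theorem 3 (Sharpness).** *There are absolute constants $V_0,c,C>0$ such that the following holds for all integers $V,T$ with $V_0\le V\le cT$. On a vocabulary of $V$ words with two senses each, there are two populations supported on a common class of at most $(T/V)^V$ accounts, with likelihood ratios at most $3$, such that:*

1. *$I_t\le CV\min\{1,t/T\}$ for every $t$;*
2. *$\delta_L=0$ for $L\le c\sqrt{TV}$;*
3. *$\delta_L\le e^{-cTV/L}$ for $L\le cT$;*
4. *$\delta_T\ge0.99$.*

Parts 1, 2 and 4 show that the threshold in Theorem 1 is optimal up to constants. Part 3 does the same for the exponent in Theorem 2 when $T/L\ge\log(T/V)$.

The construction also shows that purely account-level evidence can exist. Below $c\sqrt{TV}$ posts per account, no number of independent accounts distinguishes the populations. For larger $L\le cT$, at least order $e^{cTV/L}$ accounts are needed. Yet one history of length $T$ suffices.

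### 5.2 The Horizon under Zipf's Law

Consider the following model of the word–embedding pairs used by CDetect. Word $w\in\{1,2,\dots\}$ has frequency $\pi_w$. Its embedding is vMF on $\mathbb S^{d-1}$, with an account-specific natural parameter $\eta_w$ of norm at most $\kappa$. The joint law of $(\eta_w)_w$ across human accounts is arbitrary. For example, the directions may come from an account-specific vMF mixture.

**Corollary 1.** *Suppose that $\pi_w\le a\,w^{-1/\beta}$ with $0<\beta<1$. Then $I_T=O(T^\beta)$, and every bot population with $\delta_L=0$ satisfies $\delta_T=O(T^{1+\beta}/L^2)$. The constants depend only on $a,\beta,\kappa,d$.*

Detection therefore needs $T\gtrsim L^{2/(1+\beta)}$. Taking $V=\lfloor T^\beta\rfloor$ in Theorem 3 shows that this exponent is exact in the worst case over regular populations with $I_t=O(t^\beta)$. A particular population may have a longer horizon.

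## 6 Conclusion

For regular human populations, agreement on $L$ posts extends to $T$ posts whenever $T(1+I_T)\ll L^2$, and in the worst case no further. The results assume that posts are independent given the account, and the constants are too large for numerical use. We have not obtained the sharp threshold without Assumption 1, which excludes accounts with private vocabularies. In particular, we do not know whether Proposition 2 holds with $\gamma=1$ and a prefactor polynomial in $K$.

## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments.

## REFERENCES

Anonymous. The geometry of word usage: Training-free detection of LLM-driven social bots. Under review at ICLR, 2027.

W. Bialek, I. Nemenman, and N. Tishby. Predictability, complexity, and learning. *Neural Computation*, 2001.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

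A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson. Approximate degree, secret sharing, and concentration phenomena. In *RANDOM*, 2019.

H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

S. Chakraborty, A. S. Bedi, S. Zhu, B. An, D. Manocha, and F. Huang. On the possibilities of AI-generated text detection. arXiv:2304.04736, 2023.

A. De, M. Saks, and S. Tang. Noisy population recovery in polynomial time. In *FOCS*, 2016.

S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *STOC*, 2015.

M. Newman. On rigidity of infinite exchangeable sequences. arXiv:2610.18992, 2026.

*Overlap Matching: Learning to measure information from grouped observations.* arXiv:2612.20361, 2026.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

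V. S. Sadasivan, A. Kumar, S. Balasubramanian, W. Wang, and S. Feizi. Can AI-generated text be reliably detected? arXiv:2303.11156, 2023.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

A. Teh and Y. Polyanskiy. Comparing Poisson and Gaussian channels. arXiv:2306.16735, 2023.

R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

C. Williamson. Sharp indistinguishability bounds from non-uniform approximations. arXiv:2103.07842, 2021.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## A Details of the Examples

**Bounded ratios.** If $\rho=dp/dq\le\Lambda$ for all pairs, then

$$\int\rho^3dq-1=\int(\rho-1)^2(\rho+2)\,dq\le12\Lambda^2H^2(p,q)\le24\Lambda^2b(p,q).$$

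Also $\rho\ge1/\Lambda$, so $b(p,q)\le\frac12\log\Lambda$. Both assumptions hold with $B=24\Lambda^2$.

**Gaussian and vMF families.** For unit-covariance Gaussians whose means are $t$ apart, $\log\int\rho^3dq=3t^2$ and $b=t^2/8$.

Write the vMF log-partition function as $\psi(\|\eta\|^2)$. The product formula for Bessel functions gives $\psi(x)=\sum_i\log(1+x/z_i^2)$ with real $z_i$, so $\psi$ is concave. For parameters of norm $\kappa$ at distance $t$,

$$\log\int\rho^3dq=\psi(\kappa^2+6t^2)-\psi(\kappa^2)\le24\big(\psi(\kappa^2)-\psi(\kappa^2-t^2/4)\big)=24\,b.$$

The log-partition function has Hessian at most the identity, so $b\le t^2/8$ and $\mathrm{KL}\le t^2/2$. A net of radius $1$ gives Assumption 2 when $L\ge d\log(1+2\kappa)$.

**Products.** Both $b$ and $\log\int\rho^3dq$ add over independent factors.

**Proof of Corollary 1.** Likelihood ratios are at most $e^{4\kappa}$, so Theorem 1 applies. Put $t_w=\kappa^2T\pi_w/d$. If $t_w\ge1$, round $\eta_w$ to a net of radius $\kappa/\sqrt{t_w}$ with at most $(1+2\sqrt{t_w})^d$ points. Otherwise round it to zero.

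The mixture $M_T$ minimizes the average KL divergence. Comparing it with the uniform mixture over rounded accounts gives

$$I_T\le\sum_{t_w\ge1}d\log(1+2\sqrt{t_w})+\frac d2\sum_w\min\{1,t_w\}\le Cd\sum_w\log(1+t_w).$$

Finally, $\sum_w\log(1+xw^{-1/\beta})\le x^\beta\int_0^\infty\log(1+u^{-1/\beta})\,du$, and the integral is finite. □

## B PROOFS

Constants $C,c$ are absolute, and $C_B,c_B$ depend only on $B$.

### B.1 Proof of Proposition 1

We first record consequences of Assumption 1 for $p,q,r\in\mathcal P$. By Cauchy–Schwarz, for every measurable $U\subseteq\mathcal X^n$,

$$1+\chi^2(p\|q)\le e^{Bb(p,q)},\qquad p^{\otimes n}(U)\le e^{nBb(p,q)/2}\,q^{\otimes n}(U)^{1/2}.\tag{3}$$

Hölder's inequality gives $\int\sqrt{qr}\le(\int q^2/p)^{1/4}(\int\sqrt{pr})^{1/2}$, so

$$b(q,r)\ge\tfrac12b(p,r)-\tfrac B4b(p,q).\tag{4}$$

In both cases of the proposition, $\mathcal P$ has a net $\mathcal N$ of size at most $e^s$ and $b$-radius at most $Bs/L$. In case (R) we take $\mathcal N=\mathcal P$. Fix $r\in\mathcal P$, write $y=y(p)=\chi^2(p\|r)$, and set

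$$n=\lfloor L/2\rfloor,\quad m=\Big\lfloor\frac n{4B}\Big\rfloor,\quad k=\Big\lfloor\frac{sm}L\Big\rfloor,\quad Y=e^{64B^3}\frac sL,\quad J=\Big\lfloor\frac{k^2}{10^6\,TY}\Big\rfloor.$$

Since $L\ge s\ge sL/T\ge A$, taking $A$ large ensures

$$\frac s{32B}\le k\le\min\{s,m,TY\},\qquad 2m\le L-n,\qquad 1\le c_B\frac{sL}T\le J\le\frac{sL}T.$$

We spend $n$ posts to suppress accounts far from $r$.

**Lemma 1 (Localization).** *There is $E\subseteq\mathcal X^n$ such that $\omega(p)=p^{\otimes n}(E)$ satisfies the following for all $p\in\mathcal P$:*

1. *$\omega(p)\ge1-e^{-s}$ if $b(p,r)\le s/L$;*
2. *$\omega(p)\,e^{mBb(p,r)}\le e^{2B^2s}$;*
3. *$\omega(p)\,y^k\le Y^k$.*

*Proof.* Let $\lambda=(B+3)s$. Let $E$ be the event that $dq^{\otimes n}/dr^{\otimes n}\le e^\lambda$ for every $q\in\mathcal N$. Markov's inequality gives $r^{\otimes n}(E^c)\le e^{s-\lambda}$, and (3) yields part 1.

Choose $q\in\mathcal N$ with $b(p,q)\le Bs/L$. The definition of $E$ gives $q^{\otimes n}(E)\le e^{\lambda/2-nb(q,r)}$. By (3) and (4),

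$$\omega(p)\le\exp\Big(\frac{B^2s}4+\frac\lambda4+\frac{B^2s}{16}-\frac n4b(p,r)\Big)\le\exp\Big(2B^2s-\frac n4b(p,r)\Big).$$

This proves part 2, since $mB\le n/4$. Finally,

$$e^{mBb(p,r)}\ge(1+y)^m\ge\binom mky^k\ge(m/k)^ky^k.$$

Part 3 follows from $k/m\le s/L$ and $s\le32Bk$. □

For any account with $y<\infty$, put $v_p=dp/dr-1$. Let $S(p)$ be the signed measure whose density with respect to $r^{\otimes T}$ is

$$\sum_{U\subseteq\{1,\dots,T\},\ |U|\le J}\ \prod_{t\in U}v_p(x_t).$$

The sum over all $U$ is the density of $p^{\otimes T}$. Its terms are orthogonal in $L^2(r^{\otimes T})$, with squared norms $y^{|U|}$. Therefore

$$\|p^{\otimes T}-S(p)\|^2\le\sum_{j>J}\frac{(Ty)^j}{j!},\qquad\|S(p)\|^2\le\sum_{j\le J}\frac{(Ty)^j}{j!}\le\Big(e\max\Big\{1,\frac{Ty}J\Big\}\Big)^J.\tag{5}$$

We have $J\le10^{-6}k\le TY$. Since $1+\log x\le2\sqrt x$,

$$(eTY/J)^{J/2}\le e^{\sqrt{TYJ}}\le e^{k/1000}.\tag{6}$$

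**Lemma 2 (Window).** *There is a polynomial $h$ of degree $D\le k/10$ with $0\le h\le1$ on $[0,4Y]$ and the following properties. Let $\bar h$ equal $h$ on $[0,4Y]$ and zero on $(4Y,\infty]$. Then $1-\bar h(y)\le200\,Ty/J$. For every account with $y<\infty$,*

$$\|h(y)S(p)-\bar h(y)p^{\otimes T}\|\le2^{-J}\big(2+(y/Y)^k\big).\tag{7}$$

*Proof.* Let $\ell=\lceil33\sqrt{TY/J}\rceil\le34\sqrt{TY/J}$. For $y=4Y\sin^2\varphi$, define

$$g(y)=\Big(\frac{\sin\ell\varphi}{\ell\sin\varphi}\Big)^2=\frac1{\ell^2}\sum_{i,j=1}^\ell\cos\big(2(i-j)\varphi\big).$$

This is a polynomial in $y$ of degree $\ell-1$. Using $|\sin j\varphi|\le|j\sin\varphi|$, we have on $[0,4Y]$

$$0\le g\le\min\Big\{1,\frac{4Y}{\ell^2y}\Big\},\qquad1-g\le\frac{\ell^2y}{12Y}.$$

Let $h$ be the polynomial $\mathbb P(\mathrm{Bin}(2J,g(y))\ge J)$. Its degree is at most $2J(\ell-1)\le66\sqrt{TYJ}\le k/10$. On $[0,4Y]$, a union bound gives $h\le(4g)^J$, and Markov's inequality gives $1-h\le2(1-g)\le200\,Ty/J$. For $y>4Y$ the claimed bound on $1-\bar h$ exceeds one.

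To prove (7), put $t=Ty/J$ and consider three cases.

*Case $t\le1/12$.* Here $y\le4Y$, and (5) gives $\|p^{\otimes T}-S(p)\|^2\le\sum_{j>J}(et)^j\le4^{-J}$.

*Case $t>1/12$ and $y\le4Y$.* By (5), $\|p^{\otimes T}-S(p)\|\le1+(12et)^{J/2}\le2(33t)^J$. Also $h(y)\le(16/(33^2t))^J$. The product is at most $2\cdot2^{-J}$.

*Case $y>4Y$.* Chebyshev's growth bound for polynomials bounded on an interval gives $|h(y)|\le(y/Y)^D$. By (5) and (6),

$$\|h(y)S(p)\|\le(y/Y)^{D+J/2}e^{k/1000}\le(y/Y)^k\,2^{-k}e^{k/1000}\le2^{-J}(y/Y)^k.$$

The middle step uses $D+J/2\le k/2$ and $y/Y>4$. □

Define sub-probability measures $d\nu=\omega\,d\Pi$ and $d\nu'=\omega\,d\Pi'$. Restricting the first $n$ posts to $E$ shows that

$$\Big\|\int p^{\otimes j}\,d(\nu-\nu')\Big\|\le2\delta_L\qquad(0\le j\le L-n).\tag{8}$$

**Lemma 3 (Transfer).** *In both cases (E) and (R),*

$$\int y^kd\nu\le Y^k,\qquad\int y^kd\nu'\le Y^k,\qquad\Big\|\int h(y)S(p)\,d(\nu-\nu')\Big\|\le2^{-J}.$$

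*Proof.* The first inequality follows from part 3 of Lemma 1.

*Case (E).* By (8), a polynomial of degree at most $2k$ in finitely many values $p(U)$ has the same integral under $\nu$ and $\nu'$. Take an increasing sequence of finite partitions generating the $\sigma$-field of $\mathcal X$. An $r$-null cell is $p$-null for $\nu$-almost every $p$. By equality of first moments, the same holds for $\nu'$.

For the $i$-th partition, let $y_i=\sum_U(p(U)-r(U))^2/r(U)$, summed over cells with $r(U)>0$. This is quadratic in $p$. By martingale convergence, $y_i\uparrow y\in[0,\infty]$ almost everywhere under both measures. Monotone convergence gives $\int y^kd\nu'=\int y^kd\nu$. In particular, $y<\infty$ for $\nu'$-almost every account.

For a measurable rectangle $R\subseteq\mathcal X^T$, the quantity $S(p)(R)$ is a bounded polynomial in $p$ of degree at most $J$. Hence $h(y_i)S(p)(R)$ has degree at most $2D+J\le k$, and its two integrals agree. It is dominated by a constant multiple of $1+y^k$, so we may let $i\to\infty$. Thus the signed measure $\int h(y)S(p)\,d(\nu-\nu')$ vanishes on rectangles and is zero.

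*Case (R).* Lemma 1 now applies to the bots as well, which gives the second inequality. Put

$$F=\int(dp/dr)^{\otimes m}\,d(\nu-\nu'),\qquad\mu_j=\int v_p^{\otimes j}\,d(\nu-\nu').$$

Norms with subscripts are taken with respect to powers of $r$. By (8) and part 2 of Lemma 1, $\|F\|_1\le2\delta_L$ and $\|F\|_3\le2e^{2B^2s}$. Interpolation gives

$$\|F\|_2\le\|F\|_1^{1/4}\|F\|_3^{3/4}\le\varepsilon:=2e^{2B^2s}\delta_L^{1/4}.$$

By orthogonality, $\|F\|_2^2=\sum_j\binom mj\|\mu_j\|_2^2$. For $j\le k$ we have $\binom mj\ge(m/k)^j\ge Y^{-j}$, so $\|\mu_j\|_2\le\varepsilon Y^{j/2}$.

Multiplying by $y^i$ amounts to taking a trace over $i$ pairs of coordinates. We take this trace in one step, so that its cost does not grow with $i$. Let $e_1,\dots,e_R$ be an orthonormal basis of the span of $\{v_p^{\otimes i}:p\in\mathcal P\}$, and let $Z=\sum_le_l\otimes e_l$. Then

$$\|Z\|_2=\sqrt R\le e^{s/2},\qquad\langle Z,v_p^{\otimes2i}\rangle=\|v_p^{\otimes i}\|_2^2=y^i\quad(p\in\mathcal P).$$

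Contracting $\mu_{2i+j}$ with $Z$ gives

$$\Big\|\int(y/Y)^i\,v_p^{\otimes j}\,d(\nu-\nu')\Big\|_2\le e^{s/2}\varepsilon\,Y^{j/2}\qquad(2i+j\le k).$$

The polynomial $z\mapsto h(Yz)$ is bounded by one on $[0,4]$. By the Bernstein–Walsh inequality it is bounded by $4^D$ on the unit disc, so its coefficients have absolute sum at most $(D+1)4^D\le8^D$. Orthogonality, (5) and (6) now give

$$\Big\|\int h(y)S(p)\,d(\nu-\nu')\Big\|\le8^De^{s/2}\varepsilon\Big(\sum_{j\le J}\binom TjY^j\Big)^{1/2}\le e^{C_Bs}\delta_L^{1/4}.$$

This constant $C_B$ does not depend on $A$. For large $A$ the right side is at most $e^{-s}\le2^{-J}$. □

We complete the proof of Proposition 1 with $W_r(p)=\omega(p)\bar h(y)$. Integrating (7) against $\nu+\nu'$ costs at most $6\cdot2^{-J}$. Together with Lemma 3, this gives (1).

For (2), first suppose that $b(p,r)\le s/L\le1$. By (3), $y\le C_BH^2(p,r)$. Lemmas 1 and 2 give $1-W_r(p)\le e^{-s}+200\,Ty/J$, as required. If instead $b(p,r)>s/L$, then $H^2(p,r)\ge s/L$. Hence $TH^2(p,r)/J\ge1$, and (2) is trivial. □

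### B.2 Proofs of Theorems 1 and 2

We may assume that $I_T<\infty$. Expectations in this subsection refer to $p\sim\Pi$ and $X\sim p^{\otimes T}$.

**Lemma 4 (Codebook).** *For every $J\ge1$ there are $N=\lceil e^{J/2}\rceil$ accounts $r_1,\dots,r_N\in\mathcal P$ and a measurable map $a:\mathcal X^T\to\{1,\dots,N\}$ such that*

$$\mathbb E\min\Big\{1,\frac{TH^2(p,r_{a(X)})}J\Big\}\le C\,\frac{1+I_T}J.$$

*Proof.* By the chain rule, $I_T$ is the sum over $0\le t<T$ of the expected KL divergence from $p$ to the predictive law given $X_1,\dots,X_t$. Since $H^2\le\mathrm{KL}$, one of these predictive laws $\hat p(X)$ satisfies $\mathbb EH^2(p,\hat p)\le I_T/T$.

Let $\Pi_x$ be the posterior given $X=x$, and let $u(x)=\int H^2(q,\hat p(x))\,d\Pi_x(q)$. The set

$$G_x=\{q:H^2(q,\hat p(x))\le4u(x)\}$$

has posterior mass at least $3/4$.

The information density $\iota=\log(d\Pi_x/d\Pi)$ has mean $I_T$, and its negative part has mean at most one. Hence $\mathbb P(\iota>J/4)\le4(1+I_T)/J$. Call $x$ *good* if $\Pi_x(\iota>J/4)\le1/4$. Then $X$ fails to be good with probability at most $16(1+I_T)/J$. For good $x$,

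$$\Pi(G_x)\ge e^{-J/4}\,\Pi_x\big(G_x\cap\{\iota\le J/4\}\big)\ge\tfrac12e^{-J/4}.$$

Draw $r_1,\dots,r_N$ from $\Pi$, independently of each other and of $(p,X)$. Let $a(x)$ be the first index with $r_a\in G_x$, or $1$ if there is none. For good $x$, there is none with probability at most $\exp(-e^{J/4}/2)\le C/J$. When there is one,

$$H^2(p,r_{a(X)})\le2H^2(p,\hat p)+8u(X),$$

and the right side has mean at most $10I_T/T$. The claimed bound therefore holds on average over codebooks, so it holds for some codebook. □

Suppose that Proposition 1 applies, and use its $J$ in Lemma 4. For measurable $U\subseteq\mathcal X^T$, let $U_i=U\cap\{a=i\}$. Since $0\le W_r\le1$, inequality (1) gives

$$\begin{aligned}M_T'(U)&\ge\sum_i\int W_{r_i}(p)\,p^{\otimes T}(U_i)\,d\Pi'\\&\ge\sum_i\int W_{r_i}(p)\,p^{\otimes T}(U_i)\,d\Pi-7N2^{-J}\\&\ge M_T(U)-\mathbb E\big[1-W_{r_{a(X)}}(p)\big]-7N2^{-J}.\end{aligned}$$

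We have $N2^{-J}\le C/J$ and $e^{-s}\le1/J$. Taking the supremum over $U$ and using (2) and Lemma 4, we obtain

$$\delta_T\le C_B\frac{1+I_T}J\le C_B'\frac{T(1+I_T)}{Ls}.\tag{9}$$

**Theorem 1.** Take $s=L$. If $L^2/T\ge A$, case (E) and (9) give the result. Otherwise the bound is trivial once $C_B\ge A$.

If likelihood ratios are at most $\Lambda$, localization is unnecessary. Take $n=0$, $\omega\equiv1$, $k=\lfloor L/2\rfloor$ and $Y=\Lambda$, and define $J$ by the same formula. The claim is trivial if $J=0$. Otherwise $J\ge cL^2/(\Lambda T)$. Human accounts satisfy $y\le Y$ and $y\le4\Lambda H^2(p,r)$. Lemma 2 and case (E) of Lemma 3 therefore give (1), together with $1-W_r(p)\le800\Lambda TH^2(p,r)/J$. The argument above yields $\delta_T\le C\Lambda^2T(1+I_T)/L^2$. □

**Theorem 2.** Take $s=\min\{L,\log(1/\delta_L)\}/A$. If $s\ge\log K$ and $sL/T\ge A$, case (R) and (9) give the result. Otherwise the claimed bound is at least one once $C_B\ge A^2$. □

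### B.3 Proof of Proposition 2

Let $\Delta(t)=\mathbb E\,\delta_N$ with $N\sim\mathrm{Poisson}(t)$. This is the distance between histories of Poisson length, and it is nondecreasing in $t$. The median of $\mathrm{Poisson}(T)$ is $T$, so $\delta_T\le2\Delta(T)$. Chernoff's bound gives $\Delta(L/2)\le\delta_L+e^{-L/6}$.

For a complex measure $\lambda$ with real total mass $\tau$, define $\mathrm{Poi}(\lambda)=e^{-\tau}\sum_j\lambda^{\otimes j}/j!$ on the disjoint union of the spaces $\mathcal X^j$. Its norm is $e^{\|\lambda\|-\tau}$. For complex $|z|\le2$,

$$\|r+z(p-r)\|-1\le C_0H^2(p,r)\tag{10}$$

with an absolute $C_0\ge1$. To see this, use densities and put $f=r+z(p-r)$. Where $|p-r|\le r/4$, we have $|f|-\mathrm{Re}f\le(\mathrm{Im}f)^2/(2\,\mathrm{Re}f)\le4(p-r)^2/r$. Elsewhere, $|f|-\mathrm{Re}f\le4|p-r|$. Each bound is at most a constant times $(\sqrt p-\sqrt r)^2$ on its region, and $\int\mathrm{Re}f=1$.

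Let $\hat r(x)$ be a maximum-likelihood account for a history $x\sim\mathrm{Poi}(tp)$. The probability that $\hat r=r$ is at most the Hellinger affinity of the two Poisson laws, which is $e^{-tH^2(p,r)/2}$. Put $\epsilon=1/(2C_0)$ and define the measure-valued analytic function

$$F(z)(dx,dx')=\int\mathrm{Poi}(tp)(dx)\ \mathrm{Poi}\big(\epsilon t[\hat r(x)+z(p-\hat r(x))]\big)(dx')\ d(\Pi-\Pi')(p).$$

By (10), $\|F(z)\|\le2K$ for $|z|\le2$. Also $\|F(1)\|=2\Delta((1+\epsilon)t)$. For real $z\in[0,1/2]$, the second history can be generated by randomly interleaving samples from $\mathrm{Poi}(z\epsilon tp)$ and $\mathrm{Poi}((1-z)\epsilon t\hat r)$. Hence $\|F(z)\|\le2\Delta((1+\epsilon/2)t)$ on that interval.

Apply the two-constants theorem to $\log\|F\|$ on the disc $|z|<2$ slit along $[0,1/2]$. It gives an absolute $\theta\in(0,1)$ such that

$$\Delta((1+\epsilon)t)/K\le\big(\Delta((1+\epsilon/2)t)/K\big)^\theta.$$

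Iterating $O(1+\log(T/L))$ times from length $L/2$ yields $\Delta(T)\le K\Delta(L/2)^{c(L/T)^\gamma}$. □

### B.4 Proof of Theorem 3

**Construction.** Let $\ell=\lfloor c_1\sqrt{T/V}\rfloor$ for a small absolute $c_1$. Choosing $c$ small afterwards makes $\ell$ as large as needed. Let $G(\varphi)$ be the multiple of $(\sin(\ell\varphi/2)/\sin(\varphi/2))^4$ with mean one on the circle. It is a trigonometric polynomial of degree $2\ell-2$. For $-4\ell<j\le4\ell$, set

$$\varphi_j=\frac{\pi j}{4\ell},\qquad w_j=\frac{G(\varphi_j)}{8\ell},\qquad\theta(\varphi)=\frac12+\frac{\sin\varphi}4.$$

Discrete Fourier orthogonality gives $\sum_jw_j=1$ and, for every trigonometric polynomial $P$,

$$\frac1{8\ell}\sum_j(-1)^jP(\varphi_j)=\sum_{a\text{ odd}}\hat P(4\ell a).\tag{11}$$

In particular, $\sum_j(-1)^jw_j=0$. For $j\ne0$, we also have $w_j\le w_0(\ell\sin(\varphi_j/2))^{-4}\le(4/|j|)^4$.

An index vector $\mathbf j=(j_1,\dots,j_V)$ defines an account. It picks a word $i$ uniformly and uses sense $1$ with probability $\theta(\varphi_{j_i})$. There are at most $(8\ell)^V\le(T/V)^V$ accounts, with likelihood ratios at most $3$.

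For humans, the $j_i$ are independent with law $w$, so their parities are uniform on $\mathbb F_2^V$. For bots, we condition the parity vector to lie in a linear code $\mathcal C$ of dimension $\lfloor V/2\rfloor$ whose dual has minimum weight greater than $V/10$. Such a code exists for large $V$ by the Gilbert–Varshamov bound. The bot law of $\mathbf j$ has density $\sum_{u\in\mathcal C^\perp}(-1)^{u\cdot\mathbf j}$ with respect to the human law.

**Part 1.** The tail bound on $w$ shows that its entropy is bounded, so $I_t\le CV$. Comparison with the uniform account gives $I_t\le t\,\mathbb E(2\theta(\varphi_j)-1)^2\le Ct/\ell^2\le C'Vt/T$.

**Parts 2 and 3.** Define

$$D_n=\sum_j(-1)^jw_j\,\mathrm{Bern}(\theta(\varphi_j))^{\otimes n}.$$

For $f:\{0,1\}^n\to[-1,1]$, let $P_f(\varphi)$ be its mean under $\mathrm{Bern}(\theta(\varphi))^{\otimes n}$. This is a trigonometric polynomial of degree at most $n$. The integral of $f$ against $D_n$ is the left side of (11) for $P=GP_f$. Thus $D_n=0$ when $n\le2\ell$.

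For larger $n$, write $\theta=\frac14+\frac12\sin^2(\varphi/2+\pi/4)$ and $1-\theta=\frac14+\frac12\cos^2(\varphi/2+\pi/4)$. On the lines $\mathrm{Im}\,\varphi=\pm\tau$, this gives $|\theta|+|1-\theta|\le\cosh\tau$, so $|P_f|\le e^{n\tau^2/2}$. The kernel $G$ is the square of a real trigonometric polynomial of degree $\ell-1$. By Parseval's identity, $|G|$ has mean at most $e^{2\ell\tau}$ on the same lines. Shifting the contour yields

$$|\widehat{GP_f}(4\ell a)|\le\exp\big(n\tau^2/2+2\ell\tau-4\ell|a|\tau\big).$$

Take $\tau=2\ell/n$ and sum over odd $a$. Together with $\|D_n\|\le1$, this gives

$$\|D_n\|\le\min\Big\{1,\frac{2e^{-2\ell^2/n}}{1-e^{-16\ell^2/n}}\Big\}\le4e^{-2\ell^2/n}.$$

Now condition on the $L$ words of a history, whose law does not depend on the account. Let $n_i$ count word $i$. The difference between the two laws of the senses is a sum over nonzero $u\in\mathcal C^\perp$. Each term is a tensor product with factor $D_{n_i}$ where $u_i=1$ and a probability measure elsewhere.

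Every such $u$ has weight greater than $V/10$. If $L\le V\ell/5$, some $i$ in its support has $n_i\le2\ell$, so the term vanishes. This proves part 2. In general, every nonzero term has $\sum_{i:u_i=1}1/n_i\ge V^2/(100L)$ by Cauchy–Schwarz. Hence

$$\delta_L\le8^V\exp\big(-\ell^2V^2/(50L)\big),$$

which proves part 3 for small $c$.

**Part 4.** In a history of length $T$, let $N_i$ count the uses of word $i$ in sense $1$. Given the account, $VN_i/T$ has mean $\theta(\varphi_{j_i})$ and variance at most $V/T$. The values $\theta(\varphi_j)$ with $|j|\le\ell$ are at least $1/(8\ell)$ apart. Decode $j_i$ by choosing the nearest of them.

Each $j_i$ has marginal law $w$ in both populations, because $\mathcal C^\perp$ has no word of weight one. By Chebyshev's inequality, each decoding error has probability at most $\varepsilon=C\ell^{-3}+256c_1^2$. By Markov's inequality, more than $V/40$ errors occur with probability at most $40\varepsilon$.

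Declare a bot when the decoded parity vector is within distance $V/40$ of $\mathcal C$. A bot is missed with probability at most $40\varepsilon$. A human is flagged only if there are more than $V/40$ errors or the true parity vector is within $V/20$ of $\mathcal C$. The latter event has probability at most $2^{-V/2}2^{0.29V}\le2^{-V/5}$. Therefore

$$\delta_T\ge1-80\varepsilon-2^{-V/5}\ge0.99$$

once $c_1$ and then $c$ are small and $V_0$ is large. □
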